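\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\EB{{\mathrm{\scriptscriptstyle EB}}}
\DeclareMathOperator{\tr}{tr}

\title{On the Near-Optimality of Hierarchical Borrowing of Information under Positive Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hierarchical Bayesian model pools information along a tree, although the true dependence among the groups is rarely of that form. We ask how much of the available information such a model can borrow, and how deep it must be. We work in the normal-means model with $d$ groups and measure performance by the integrated risk under the true distribution of the effects. That distribution is only assumed to be log-concave and totally positive of order two. For every depth $L$ we construct one nested Gaussian hierarchy whose integrated risk, at every sample size, is at most $C(d^{1/L}+\log d)$ times that of the Bayes estimator under the true distribution. Here $C$ is an absolute constant. The order $d^{1/L}$ is sharp for each fixed $L$. The logarithmic term disappears for Gaussian effects and for the usual robust Markov random fields on arbitrary graphs. For these, depth of order $\log d$ is sufficient, and in the worst case necessary, for a bounded ratio. The hierarchy can be learned from order $\log d$ earlier draws of the effects. Neither of the two assumptions can be dropped.
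\end{abstract}

\section{Introduction}

Hierarchical models are the standard Bayesian device for estimating many related quantities at once \citep{LS72,GH07}. Patients are placed within centres and centres within regions, and each estimate is pulled toward those of its relatives. The benefit of such pooling has been understood since \citet{JS61} and \citet{EM72}. Its dependence on the layers of the model has been studied through information measures \citep{GD81} and posterior contraction \citep{Ng16}.

\citet{GBP25} proposed to quantify this benefit by averaging the squared error risk over a true distribution of the effects, which need not be the analyst's prior. They compared a one-level model with a two-level model that has a shared location. For equicorrelated Gaussian effects, they showed that the deeper model wins once the correlation exceeds a threshold of order $1/d$. They suggested that depth should help much more generally, whenever the shared hyperparameters reflect real dependence, and asked how it should be calibrated.

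The purpose of this paper is to address these questions against the most demanding benchmark, the Bayes estimator under the true distribution. This oracle borrows all the information there is. It is usually nonlinear, and it may exploit spatial, serial or network dependence that no tree describes. It is therefore not clear that a hierarchy can come close to it.

We show that a hierarchy does come close whenever the true density is log-concave and multivariate totally positive of order two (MTP$_2$). Neither normality nor a Markov structure is required. One nested Gaussian model of depth $L$ is within a factor $C(d^{1/L}+\log d)$ of the oracle at all sample sizes. A lower bound shows that the worst-case factor at each fixed depth is of exact order $d^{1/L}$. Thus the step from one level to two, examined by \citet{GBP25}, begins a sequence $d,d^{1/2},d^{1/3},\ldots$. For Gaussian effects, and for pairwise difference distributions with absolute value, Huber or similar potentials, we remove the logarithm.

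The closest earlier work known to us is Gaussian. \citet{PABT21} proved that averaging over the trees of a random spanning forest is an unbiased Monte Carlo approximation to Laplacian smoothing. Taking traces in their identity shows that, for a Gaussian intrinsic autoregression and one sample size, complete pooling over some partition has at most twice the Bayes risk. Wavelets on random spanning trees were used for signal detection by \citet{SKS13}. Approximation of metrics by trees is classical \citep{FRT04}, but gives no lower bound on a Bayes risk. That lower bound is the main difficulty here, since outside the Gaussian family there is no formula for the oracle.

Several of our tools are adapted from elsewhere. We round a matrix of the kind used by \citet{PW07} with the radii of \citet{MP03} and \citet{BCIS05}, and we nest partitions as in \citet{LNRW10}. The reduction of certain quadratic forms to pairs of coordinates is due to \citet{BCPT05}, and its use with very few samples to \citet{SGJ20}. We also use a comparison argument of \citet{Se24}. The main new steps are Lemma \ref{lem:main}, which extracts a good linear smoother from a nonlinear posterior, and Proposition \ref{prop:rcr}, a reverse Cram\'er--Rao inequality.

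Section 2 sets up the models and the risk. Section 3 states the results, Section 4 gives a numerical illustration, and Section 5 discusses what remains open. All proofs are in the Appendix.

\section{Nested Hierarchies in the Normal-means Model}

Let $d\ge2$, and suppose that
\[
Y_{ij}\mid\mu\sim N(\mu_j,1),\quad\text{independently for } i=1,\ldots,n,\ j=1,\ldots,d .
\]
Write $\bar Y$ for the vector of group means. The effects $\mu=(\mu_1,\ldots,\mu_d)^\T$ are drawn from a distribution $G_0$ with density $p$, mean zero and covariance matrix $\Sigma$. The integrated risk of an estimator and the oracle risk are
\[
R_n(\hat\mu,G_0)=\int E_{Y\mid\mu}\|\hat\mu-\mu\|^2\,dG_0(\mu),
\qquad R_n^*=\inf_{\hat\mu}R_n(\hat\mu,G_0).
\]
The infimum is over all estimators and is attained by the posterior mean under $G_0$.

Let $\mathcal P_1,\ldots,\mathcal P_L$ be partitions of $\{1,\ldots,d\}$, each refining or equal to the preceding one, with $\mathcal P_L$ consisting of singletons. Let $B_\ell(j)$ be the block of $\mathcal P_\ell$ containing $j$. A \emph{hierarchical prior of depth $L$} is the law $\Pi$ of
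\begin{equation}\label{eq:prior}
\mu_j=h_j\sum_{\ell=1}^L\xi_{\ell,B_\ell(j)},\qquad
\xi_{\ell,B}\sim N(0,\tau_{\ell,B}^2)\ \text{independently}.
\end{equation}
Here $\tau_{\ell,B}\ge0$ and $h_j>0$. In our construction $h_j$ is the standard deviation of $\mu_j$. When these are equal, (\ref{eq:prior}) is the ordinary nested random effects model.

If $T$ is the covariance matrix of $\Pi$, its posterior mean is $\hat\mu_\Pi=S_n\bar Y$, with $S_n=nT(I+nT)^{-1}$. Therefore $R_n(\hat\mu_\Pi,G_0)=r_n(S_n,\Sigma)$, where
\begin{equation}\label{eq:lin}
r_n(S,\Gamma)=n^{-1}\tr S^2+\tr\{(I-S)^2\Gamma\}.
\end{equation}

For a partition $\mathcal P$, let $P$ denote the orthogonal projection onto the vectors $x$ for which $x_j/h_j$ is constant on each block. We also allow a \emph{null partition} $\mathcal P_0$, with $|\mathcal P_0|=0$ and $P_0=0$. Let $\Delta_\ell=P_\ell-P_{\ell-1}$ have rank $m_\ell$. An empirical Bayes counterpart of $\hat\mu_\Pi$, which does not use the $\tau_{\ell,B}$, is
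\begin{equation}\label{eq:eb}
\hat\mu_\EB=\sum_{\ell:\,m_\ell>0}\bigg[1-\frac{(m_\ell-2)_+}{n\|\Delta_\ell\bar Y\|^2}\bigg]\Delta_\ell\bar Y .
\end{equation}
Suppose the $h_j$ are equal. Then $L=1$ gives the partial-hierarchical estimator of \citet{GBP25}, and $L=2$ with $|\mathcal P_1|=1$ gives their hierarchical estimator.

Our assumption on the truth is that $p$ is log-concave and MTP$_2$. The latter means that
\[
p(x\vee y)\,p(x\wedge y)\ge p(x)\,p(y)\quad\text{for all }x,y,
\]
with coordinatewise maximum and minimum \citep{KR80}. This is a nonparametric class \citep{RSTU21}, and it is closed under passing to a subset of the groups. It contains:
\begin{itemize}
\item equicorrelated Gaussian effects with nonnegative correlation;
\item nested models whose random effects have arbitrary log-concave densities;
\item first-order autoregressions with a nonnegative coefficient and log-concave innovations;
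\item proper pairwise difference distributions \citep{BYM91} with convex potentials on any graph;
\item uniform distributions on bounded monotone or Lipschitz arrays.
\end{itemize}

We use two matrix terms. A \emph{Z-matrix} is a symmetric matrix with nonpositive off-diagonal entries. A \emph{nonnegative smoother} is a symmetric matrix $K$ with nonnegative entries and $0\preceq K\preceq I$. The letters $C$ and $c$ denote positive absolute constants.

\section{Integrated Risk Comparisons with the Oracle}

Proposition \ref{prop:tree} constructs the hierarchy, and Theorem \ref{thm:main} compares it with the oracle. Proposition \ref{prop:rcr} leads to the sharper Theorem \ref{thm:const} for Markov random fields. Theorem \ref{thm:lower} gives the lower bounds.

\begin{proposition}\label{prop:tree}
Let $\Gamma$ be a positive semidefinite $d\times d$ matrix whose $2\times2$ principal submatrices are nonsingular. Put $h_j=\Gamma_{jj}^{1/2}$ and $W(\mathcal P)=\tr\{(I-P)\Gamma\}$. For every $L\ge1$ there is a hierarchical prior $\Pi_L(\Gamma)$ of depth $L$ with the following properties, for all $n$.
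\begin{enumerate}
\item[(a)] For every nonnegative smoother $K$,
\[
r_n(S_n,\Gamma)\le\min_{0\le\ell\le L}\bigg\{\frac{|\mathcal P_\ell|}{n}+W(\mathcal P_\ell)\bigg\}
\le128\bigg[d^{1/L}\,\frac{\tr K}{n}+24\tr\{(I-K)\Gamma\}\bigg].
\]
\item[(b)] $(I-S_n)^2$ is a Z-matrix.
\item[(c)] If $\Sigma=\Gamma$, then $R_n(\hat\mu_\EB,G_0)$ exceeds the minimum in (a) by at most $2L/n$.
\end{enumerate}
\end{proposition}

One hierarchy therefore competes with all nonnegative smoothers. Under positive dependence, this is enough to compete with all estimators.

\begin{theorem}\label{thm:main}
Let $G_0$ be log-concave and MTP$_2$, let $L\ge1$, and let $\Pi=\Pi_L(\Sigma)$. Then, for all $n\ge1$,
\begin{equation}\label{eq:main}
R_n(\hat\mu_\Pi,G_0)\le C\,(d^{1/L}+\log d)\,R_n^* .
\end{equation}
The estimator $\hat\mu_\EB$ on the same partitions obeys this bound with $2L/n$ added.
\end{theorem}

The unpooled means have risk $d/n$, which can be nearly $d$ times the oracle risk. A hierarchy of depth $\lceil\log d\rceil$ reduces this factor to order $\log d$. In particular, if $R_n^*=o\{d/(n\log d)\}$, it achieves a fraction $1-o(1)$ of the oracle's gain over the unpooled means.

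Both assumptions are preserved by positive rescaling of the coordinates. Hence the theorem also covers unbalanced designs with $na_j$ observations in group $j$, under the loss $\sum_ja_j(\hat\mu_j-\mu_j)^2$.

The proof gives a measure of borrowing that involves only second moments. For unit variances and correlations $\rho_{ij}$, define
\[
F_n=\min\bigg[d,\ \min_{\mathcal P}\bigg\{\frac{|\mathcal P|}{n}+\sum_{B\in\mathcal P}\frac1{|B|}\sum_{i,j\in B}(1-\rho_{ij})\bigg\}\bigg],
\]
where $\mathcal P$ ranges over the partitions of $\{1,\ldots,d\}$. This is the least risk among the estimators $P\bar Y$, and $R_n^*\le F_n\le C\log d\;R_n^*$. The quantity $F_n$ is nonincreasing in every correlation.

We next consider densities of the form
\begin{equation}\label{eq:mrf}
p(\mu)\propto\exp\Big\{-\sum_eV_e(b_e^\T\mu)\Big\}.
\end{equation}
The sum is finite, and the nonzero vectors $b_e$ span $\mathbb R^d$. Each $V_e:\mathbb R\to\mathbb R$ is even, convex and nonconstant, with $V_e'(x)/x$ nonincreasing on $(0,\infty)$. Examples are $|x|^\alpha$ for $1\le\alpha\le2$, Huber's function and $\log\cosh x$, with arbitrary weights and scales.

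\begin{proposition}\label{prop:rcr}
For a density (\ref{eq:mrf}), the Fisher information $J=E\{\nabla\log p\,(\nabla\log p)^\T\}$ is a nonnegative combination of the matrices $b_eb_e^\T$, and
\[
\Sigma^{-1}\preceq J\preceq144\,\Sigma^{-1}.
\]
\end{proposition}

The left inequality is the Cram\'er--Rao bound. The right one fails for general log-concave densities, whose Fisher information can be infinite. In that generality, a recent preprint \citep{RH26} bounds the Fisher information of a different measure, dominated by the given one in convex order. We need the bound for the measure itself, because we use the signs of the entries of $J$.

\begin{theorem}\label{thm:const}
Let $G_0$ have a density (\ref{eq:mrf}) in which each $b_e$ has either one nonzero entry or two nonzero entries of opposite signs. This includes every Gaussian MTP$_2$ distribution. Then, with $\Pi=\Pi_L(\Sigma)$,
\[
R_n(\hat\mu_\Pi,G_0)\le C\,d^{1/L}\,R_n^*\quad\text{for all }n\ge1 .
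\]
\end{theorem}

For example, take a proper total variation distribution on any weighted graph. One Gaussian hierarchy of depth $\lceil\log d\rceil$ has risk within an absolute constant of the nonlinear posterior mean, at every sample size.

So far the hierarchy depends on $\Sigma$. It can instead be built from a few earlier realizations of the effects, far fewer than are needed to make their sample covariance nonsingular.

\begin{corollary}\label{cor:learn}
Let $G_0$ be log-concave and MTP$_2$. Let $\mu^1,\ldots,\mu^N$ be independent draws from $G_0$, independent of $(\mu,Y)$, and put $\hat\Sigma=N^{-1}\sum_a\mu^a(\mu^a)^\T$. There is an event $\mathcal E$, of probability at least $1-3d^2e^{-cN}$, on which $\hat\Pi=\Pi_L(\hat\Sigma)$ is defined and for which
\[
E\{R_n(\hat\mu_{\hat\Pi},G_0)\,1_{\mathcal E}\}\le C\,(d^{1/L}+\log d)\,R_n^*\quad\text{for all }n\ge1 .
\]
The expectation is over $\mu^1,\ldots,\mu^N$. Under the assumptions of Theorem \ref{thm:const}, the term $\log d$ may be omitted.
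\end{corollary}

For the lower bounds, define
\[
\varrho_L(G_0)=\inf_\Pi\ \sup_{n\ge1}\ R_n(\hat\mu_\Pi,G_0)/R_n^* .
\]
The infimum is over all partitions, variances and factors $h_j$ in (\ref{eq:prior}) with depth $L$.

\begin{theorem}\label{thm:lower}
Fix $d\ge2$ and $L\ge1$.
\begin{enumerate}
\item[(a)] Over Gaussian MTP$_2$ distributions with equal variances, for every integer $q\ge L$,
\[
\sup_{G_0}\varrho_L(G_0)\ge\frac{q-L+1}{q}\,\lfloor d^{1/q}\rfloor .
\]
\item[(b)] For any $\epsilon>0$, over Gaussian distributions with equal variances and all correlations above $1-\epsilon$, we have $\sup_{G_0}\varrho_L(G_0)\ge d/2$.
\item[(c)] Over MTP$_2$ distributions that need not be log-concave, $\sup_{G_0}\varrho_L(G_0)=\infty$.
\end{enumerate}
\end{theorem}

Taking $q=L$ in (a) shows that (\ref{eq:main}) has the right order in $d$ for every fixed $L$. Taking $q=2L$ gives the bound $\lfloor d^{1/(2L)}\rfloor/2$, so a bounded ratio requires depth of order $\log d$. Part (b) shows that positive correlations alone are not enough, however large they are and however deep the hierarchy is.

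\section{Numerical Illustration}

The constants in our proofs are large, so it is useful to see a case that can be evaluated exactly. Let $\mu$ be a Gaussian random walk with increments of variance $s^2$, and let $d$ be a power of two. Use the dyadic hierarchy with $h_j=1$.

A unit Haar contrast on a block of size $2^k$ has variance $s^2v_k$, where $v_k=(4^k+2)/12$. Choose the hierarchical prior that matches these variances and that of the grand mean. With $x=ns^2$ fixed and $d\to\infty$,
\[
\frac nd\,R_n(\hat\mu_\Pi,G_0)\to\sum_{k\ge1}2^{-k}\frac{xv_k}{1+xv_k},
\qquad
\frac nd\,R_n^*\to\frac1\pi\int_0^\pi\frac{x\,d\omega}{x+2-2\cos\omega}=\Big(\frac{x}{x+4}\Big)^{1/2}.
\]
The table evaluates these limits. On this scale the unpooled means have risk one.

\begin{center}
\begin{tabular}{lcccc}
\hline
$x$ & 10 & 1 & 0.1 & 0.01\\
\hline
Oracle & 0.845 & 0.447 & 0.156 & 0.050\\
Dyadic hierarchy & 0.898 & 0.544 & 0.202 & 0.065\\
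Ratio & 1.06 & 1.22 & 1.29 & 1.31\\
\hline
\end{tabular}
\end{center}

The random walk has no nested structure, yet one hierarchy stays close to the oracle over a thousandfold range of sample sizes.

\section{Discussion}

A nested Gaussian model need not describe the dependence correctly in order to exploit it. Under log-concavity and total positivity it is nearly as good as the best estimator. The proof also explains the role of depth. At any one sample size, a single well-chosen partition suffices. The right partition becomes finer as data accumulate, and the levels of a deep model supply one for each sample size.

Three questions remain open. First, we do not know whether the term $\log d$ in Theorem \ref{thm:main} is necessary. It affects the order of the bound only when $L$ exceeds about $\log d/\log\log d$, and it enters only through the union bound in Lemma \ref{lem:pairs}. Second, our construction uses optimal partitions, and we have not tried to make it efficient or to obtain practical constants. Third, Corollary \ref{cor:learn} uses exact earlier draws of the effects. Learning the hierarchy from noisy earlier studies needs a further argument.

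\appendix
\section*{Appendix}

We first outline the proofs of the two upper bounds, and then give all arguments in full.

\subsection*{Sketch of the proof of Theorem \ref{thm:main}}
\begin{enumerate}
\item By Proposition \ref{prop:tree}, it suffices to find a nonnegative smoother $K$ with $\tr K\le CnR_n^*$ and $\tr\{(I-K)\Sigma\}\le C\log d\;R_n^*$.
\item Every suitably scaled posterior covariance matrix is a nonnegative smoother. We evaluate it at an artificial data point, formed from a random combination of independent draws from $G_0$.
\item The expected negative log marginal density at that point is convex in the weights, and its range has length at most $4nR_n^*$. Integrating its Laplacian over a simplex bounds $\tr\{(I-K)\hat\Sigma\}$, where $\hat\Sigma$ is the sample covariance of the draws.
\item The matrix $K$ depends on the draws. However, $I-K$ is a Z-matrix, so order $\log d$ draws allow $\hat\Sigma$ to be replaced by $\Sigma$.
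\end{enumerate}

\subsection*{Sketch of the proof of Theorem \ref{thm:const}}
\begin{enumerate}
\item For Gaussian scale mixtures, a fourth-moment identity bounds the covariance matrix from above.
\item Each allowed potential is comparable to such a mixture, and a correlation inequality transfers the bound. This proves Proposition \ref{prop:rcr}.
\item We then take $K=n(J+nI)^{-1}$ and use the van Trees inequality.
\end{enumerate}

\subsection*{Proofs of the main results}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] Marginals and convolutions of log-concave functions are log-concave \citep{Pr73}. A log-concave variable with mean zero and variance one has fourth moment at most an absolute constant. If its density $f$ is even, then $f(0)\le1/\sqrt2$ \citep{He80}.
\item[(F2)] Marginals of MTP$_2$ densities are MTP$_2$. Under an MTP$_2$ density with respect to a product measure, nondecreasing functions are nonnegatively correlated. A Gaussian density is MTP$_2$ exactly when its precision matrix is a Z-matrix \citep{KR80}. In particular, a positive definite Z-matrix has an entrywise nonnegative inverse.
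\item[(F3)] The probability of a symmetric convex set under $N(0,\Gamma)$ is nonincreasing in $\Gamma$ for the order $\preceq$ \citep{An55}.
\item[(F4)] If $\psi(0+)=0$, $\psi(\infty)=\infty$ and $\psi'$ is completely monotone, then $e^{-\psi}$ is the Laplace transform of a probability measure on $(0,\infty)$ \citep[Chapters 1 and 3]{SSV12}.
\end{enumerate}

\begin{lemma}\label{lem:pairs}
(a) Every positive definite Z-matrix is a sum of matrices $bb^\T$, where each $b$ has one nonzero entry or two nonzero entries of opposite signs.

(b) Let $G_0$ be log-concave, and define $\hat\Sigma$ as in Corollary \ref{cor:learn}. There is an event $\mathcal E$ of probability at least $1-3d^2e^{-cN}$ on which the $2\times2$ principal submatrices of $\hat\Sigma$ are nonsingular and
\[
\tr(H\Sigma)\le2\tr(H\hat\Sigma)\quad\text{for every positive semidefinite Z-matrix }H .
\]
\end{lemma}

\begin{proof}
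(a) Let $Q$ be the matrix. The vector $z=Q^{-1}1_d$ is positive by (F2). Comparing coefficients gives
\[
x^\T Qx=\sum_{i<j}(-Q_{ij})z_iz_j\Big(\frac{x_i}{z_i}-\frac{x_j}{z_j}\Big)^2+\sum_j\frac{x_j^2}{z_j}.
\]

(b) Fix $i\ne j$, and let $\zeta\in\mathbb R^2$ be $(\mu_i,\mu_j)$ transformed linearly to have identity covariance. By (F1), there is an absolute $t$ such that
\[
E\big[\zeta\zeta^\T1\{\|\zeta\|^2\le t\}\big]\succeq(1-E\|\zeta\|^4/t)I\succeq\tfrac34I .
\]
Apply Hoeffding's inequality to the three distinct entries of the truncated matrix. With probability at least $1-6e^{-cN}$, their sample averages are all within $1/8$ of their means. The sample average of $\zeta\zeta^\T$ is then at least $I/2$.

Let $\mathcal E$ be the intersection of these events over all pairs. On $\mathcal E$ we have $b^\T\Sigma b\le2b^\T\hat\Sigma b$ for every $b$ with at most two nonzero entries. Apply (a) to $H+\epsilon I$ and let $\epsilon\to0$.
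\end{proof}

\begin{lemma}\label{lem:main}
Let $G_0$ be log-concave and MTP$_2$, and fix $n,N\ge1$. There is a random nonnegative smoother $K$, defined jointly with the draws $\mu^1,\ldots,\mu^N$, such that
\[
E\tr K\le16\,nR_n^*,\qquad E\tr\{(I-K)\hat\Sigma\}\le16\,NR_n^* .
\]
\end{lemma}

\begin{proof}
Put $\theta=2\sqrt n\,\mu$, with law $G$, and let $Z\sim N(0,I)$ be independent of $\theta$. The data are equivalent to $\theta/2+Z$. The Bayes risk for estimating $\theta$ from them is $k=4nR_n^*$. Let $\mathcal I$ be the mutual information between $\theta$ and $\theta/2+Z$, which is finite.

Define
\[
U(y)=-\log\int e^{-\|y-x\|^2/2}\,dG(x).
\]
Then $\nabla^2U(y)=I-K(y)$, where $K(y)$ is the covariance matrix of the distribution proportional to $e^{-\|y-x\|^2/2}dG(x)$. This distribution is MTP$_2$, so $K(y)$ has nonnegative entries by (F2). The function $U$ is convex by (F1), so $K(y)\preceq I$. Hence $K(y)$ is a nonnegative smoother for every $y$. The bounded Hessian justifies the differentiations below.

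Let $\theta^a=2\sqrt n\,\mu^a$, and let $\theta^0$ be one more independent draw from $G$. For $\alpha\in[0,\infty)^N$ and $t\ge0$, put
\[
X_\alpha=\tfrac12\theta^0+\sum_{a=1}^N\alpha_a\theta^a,\qquad
\Phi(\alpha,t)=E\,U(X_\alpha+tZ)-\tfrac12t^2d .
\]The function $\Phi$ is convex in $\alpha$. Gaussian integration by parts gives
\begin{equation}\label{eq:dt}
\partial_t\Phi=-t\,E\tr K(X_\alpha+tZ).
\end{equation}
Also $\partial_t^2\Phi=-E\{Z^\T K(X_\alpha+tZ)Z\}\le0$. So $\Phi$ is nonincreasing and concave in $t$.

\emph{Step 1: the range of $\Phi$.} We claim that
\begin{equation}\label{eq:range}
\mathcal I\le\Phi(\alpha,t)\le\mathcal I+k\qquad\text{when }\textstyle\sum_a\alpha_a\le\frac12\text{ and }0\le t\le1 .
\end{equation}
The $\theta^a$ have mean zero, so monotonicity in $t$ and Jensen's inequality give $\Phi(\alpha,t)\ge\Phi(0,1)$. The function $(2\pi)^{-d/2}e^{-U}$ is a probability density. Therefore $E\,U(\theta/2+Z)+\frac d2\log(2\pi)$ is at least the differential entropy of $\theta/2+Z$, which equals $\mathcal I+\frac d2\log(2\pi e)$. This proves the lower bound.

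For the upper bound, $X_\alpha$ is a convex combination of $\theta^0,\ldots,\theta^N$ and $0$, and $U(0)\le E\,U(\theta)$. Hence $\Phi(\alpha,t)\le\Phi(\alpha,0)\le E\,U(\theta)$. For every $y$ and every probability measure $\nu$, Jensen's inequality gives
\[
U(y)\le \mathrm{KL}(\nu\,\|\,G)+\tfrac12\int\|y-x\|^2\,d\nu(x).
\]
Let $\theta'$ be a draw from the posterior given $\theta/2+Z$, conditionally independent of $\theta$. Take $\nu$ to be the law of $\theta'$ given $\theta=y$, and average over $y\sim G$. The first term becomes the mutual information between $\theta$ and $\theta'$, which is at most $\mathcal I$ by data processing. The second becomes $\frac12E\|\theta-\theta'\|^2=k$. This proves (\ref{eq:range}).

\emph{Step 2: the trace.} Draw $\alpha$ independently and uniformly from the simplex
\[
\mathcal S=\{\alpha\ge0:\ \textstyle\sum_a\alpha_a\le\frac14\},
\]
and set $K=K(X_\alpha+Z/2)$. By (\ref{eq:dt}), concavity and (\ref{eq:range}),
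\[
E(\tr K\mid\alpha)=-2\,\partial_t\Phi(\alpha,\tfrac12)\le4\{\Phi(\alpha,\tfrac12)-\Phi(\alpha,1)\}\le4k=16nR_n^* .
\]

\emph{Step 3: the quadratic form.} Put $f(\alpha)=\Phi(\alpha,\frac12)$. Then
\begin{equation}\label{eq:lap}
\sum_a\partial_a^2f(\alpha)=\sum_aE\{(\theta^a)^\T(I-K)\theta^a\mid\alpha\}
=4nN\,E[\tr\{(I-K)\hat\Sigma\}\mid\alpha].
\end{equation}
When $\alpha_a=0$, the centred vector $\theta^a$ is independent of $X_\alpha+Z/2$, so $\partial_af(\alpha)=0$. Integrate $\partial_a^2f$ over $\mathcal S$, first in the variable $\alpha_a$. Only the face $\sum_a\alpha_a=1/4$ contributes. The volume of a coordinate projection of $\mathcal S$ is $4N$ times the volume of $\mathcal S$. Thus, for $\beta$ uniform on that face,
\[
E\sum_a\partial_a^2f(\alpha)=4N\,E\sum_a\partial_af(\beta).
\]
By convexity and (\ref{eq:range}),
\[
\frac1{4N}\sum_a\partial_af(\beta)\le f\Big(\beta+\frac{1_N}{4N}\Big)-f(\beta)\le k .
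\]
The expectation of (\ref{eq:lap}) is therefore at most $16N^2k$. Dividing by $4nN$ completes the proof.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:tree}}

Choose unit vectors $u_1,\ldots,u_d$ with $u_i^\T u_j=\Gamma_{ij}/(h_ih_j)$. They are distinct by assumption. Put $w_j=h_j^2$ and $w(B)=\sum_{j\in B}w_j$. For a non-null partition,
\begin{equation}\label{eq:kmeans}
W(\mathcal P)=\sum_{B\in\mathcal P}\min_{x}\sum_{j\in B}w_j\|u_j-x\|^2 .
\end{equation}
Each minimum is attained at the weighted centroid $\bar u_B$. Only the partition into singletons has $W=0$. All ties below are broken by a fixed rule.

\emph{Step 1: from a smoother to a partition.} Let $K$ be a nonnegative smoother, let $\lambda>0$, and put $A=\lambda\tr K+\tr\{(I-K)\Gamma\}$. We find a partition $\mathcal Q$, possibly null, with
\begin{equation}\label{eq:round}
\lambda|\mathcal Q|\le64A,\qquad W(\mathcal Q)\le64A .
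\end{equation}
If $\tr\Gamma\le\lambda$, then $\tr(K\Gamma)\le\lambda\tr K$ and the null partition works. So assume $\tr\Gamma>\lambda$.

Put $e=(I-K)h$ and $c_j=\frac12\sum_iK_{ij}h_ih_j\|u_i-u_j\|^2$. Since $I-K\succeq(I-K)^2$,
\[
\tr\{(I-K)\Gamma\}=h^\T(I-K)h+\sum_jc_j\ge\sum_j(e_j^2+c_j).
\]
Define radii $R_j\ge0$ by $w_jR_j^2=16(\lambda K_{jj}+e_j^2+c_j)$. They are positive, because $K_{jj}=0$ forces $e_j=h_j$. They satisfy $\sum_jw_jR_j^2\le16A$. Let $D_j=\{i:\|u_i-u_j\|\le R_j\}$. We claim that
\begin{equation}\label{eq:ball}
R_j^2\,w(D_j)\ge\lambda .
\end{equation}

If $e_j\ge h_j/2$, then $R_j\ge2$, so $w(D_j)=\tr\Gamma$ and (\ref{eq:ball}) holds. Otherwise $\sum_iK_{ij}h_i>h_j/2$, while
\[
\sum_{i\notin D_j}K_{ij}h_i\le\frac{2c_j}{h_jR_j^2}\le\frac{h_j}8 .
\]
The Cauchy--Schwarz inequality and $K^2\preceq K$ then give
\[
\frac{w_j}{16}\le\Big(\sum_{i\in D_j}K_{ij}h_i\Big)^2\le(K^2)_{jj}\,w(D_j)\le K_{jj}\,w(D_j),
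\]
and (\ref{eq:ball}) follows from the definition of $R_j$.

Visit the indices in nondecreasing order of $R_j$. Declare $j$ a centre if no earlier centre lies within distance $2R_j$ of $u_j$. Let $\mathcal Q$ assign every index to its nearest centre. Then $W(\mathcal Q)\le4\sum_jw_jR_j^2\le64A$.

The sets $D_j$ of distinct centres are disjoint. Moreover, if $j$ is a centre and $i\in D_j$, then $R_i>R_j/2$. Otherwise $i$ was visited before $j$, and an earlier centre lies within $2R_i+R_j\le2R_j$ of $u_j$. Consequently
\[
\lambda|\mathcal Q|\le\sum_{j\text{ centre}}R_j^2\,w(D_j)\le4\sum_iw_iR_i^2\le64A .
\]
This proves (\ref{eq:round}).

By continuity, it suffices to prove (a) when $0\prec K\prec I$: replace $K$ by $(1-2\epsilon)K+\epsilon I$. In that case take $\lambda=\tr\{(I-K)\Gamma\}/\tr K$ to obtain
\begin{equation}\label{eq:round2}
|\mathcal Q|\le128\tr K,\qquad W(\mathcal Q)\le128\tr\{(I-K)\Gamma\}.
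\end{equation}

\emph{Step 2: one nested chain.} In this step all partitions are non-null. Given $\mathcal P$ and $\mathcal Q$, let $\mathcal C$ be the set of centroids of $\mathcal Q$. Merge the blocks of $\mathcal P$ whose centroids have the same nearest point in $\mathcal C$. The resulting partition $\mathcal P'$ has at most $|\mathcal Q|$ blocks, and
\begin{equation}\label{eq:merge}
W(\mathcal P')\le W(\mathcal P)+\sum_{B\in\mathcal P}w(B)\,\mathrm{dist}(\bar u_B,\mathcal C)^2\le3W(\mathcal P)+2W(\mathcal Q).
\end{equation}
The last step uses $\mathrm{dist}(\bar u_B,\mathcal C)^2\le2\|\bar u_B-u_j\|^2+2\,\mathrm{dist}(u_j,\mathcal C)^2$ for $j\in B$.

For each integer $i$, let $\mathcal Q^i$ have the fewest blocks subject to $W(\mathcal Q^i)\le6^i$. For all sufficiently negative $i$ this is the partition into singletons, and there we put $\mathcal P^i=\mathcal Q^i$. Obtain $\mathcal P^{i+1}$ by merging $\mathcal P^i$ according to $\mathcal Q^{i+1}$. By (\ref{eq:merge}) and induction, $W(\mathcal P^i)\le4\cdot6^i$. Hence, for every $\mathcal Q$, some member of this chain has at most $|\mathcal Q|$ blocks and cost $W$ at most $24W(\mathcal Q)$. The chain ends with the one-block partition.

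For $\ell=1,\ldots,L$, let $\mathcal P_\ell$ be the finest member of the chain with at most $d^{\ell/L}$ blocks. Consider a member with $m$ blocks, and the least $\ell\ge1$ with $m\le d^{\ell/L}$. Then $\mathcal P_\ell$ refines that member and has at most $d^{1/L}m$ blocks. So for every $\mathcal Q$ there is an $\ell$ with
\[
|\mathcal P_\ell|\le d^{1/L}|\mathcal Q|,\qquad W(\mathcal P_\ell)\le24W(\mathcal Q).
\]
For null $\mathcal Q$ the same holds with $\ell=0$. Together with (\ref{eq:round2}), this proves the second inequality in (a).

\emph{Step 3: the variance components.} Discard repeated partitions by giving them variance zero. Put $k_\ell=|\mathcal P_\ell|$ and $a_\ell=\tr(\Delta_\ell\Gamma)=W(\mathcal P_{\ell-1})-W(\mathcal P_\ell)$. Let $\varphi$ be the greatest convex minorant of the points $(k_\ell,W(\mathcal P_\ell))$, $0\le\ell\le L$. Let $-v_\ell$ be its slope on $[k_{\ell-1},k_\ell]$. Then $v_1\ge\cdots\ge v_L\ge v_{L+1}:=0$. Set
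\[
T=\sum_\ell v_\ell\Delta_\ell=\sum_\ell(v_\ell-v_{\ell+1})P_\ell .
\]
This is the covariance of (\ref{eq:prior}) with $\tau_{\ell,B}^2=(v_\ell-v_{\ell+1})/w(B)$, and it defines $\Pi_L(\Gamma)$.

We have $S_n=\sum_\ell s_\ell\Delta_\ell$ with $s_\ell=nv_\ell/(1+nv_\ell)$. The minorant meets the given points at both ends of each maximal run of equal slopes. So $\sum a_\ell=\sum m_\ell v_\ell$ over each run. It follows that, for $0\le j\le L$,
\[
r_n(S_n,\Gamma)=\sum_\ell\Big\{\frac{s_\ell^2m_\ell}n+(1-s_\ell)^2a_\ell\Big\}
=\sum_\ell\frac{m_\ell v_\ell}{1+nv_\ell}\le\frac{k_j}n+\varphi(k_j)\le\frac{k_j}n+W(\mathcal P_j).
\]
This completes (a). For (b), put $s_0=1$ and note that
\[
(I-S_n)^2=\sum_{\ell\ge1}\{(1-s_\ell)^2-(1-s_{\ell-1})^2\}(I-P_{\ell-1})
\]
is a nonnegative combination of Z-matrices.

For (c), the risk on the range of $\Delta_\ell$ is at most $2/n$ if $m_\ell\le2$. If $m_\ell\ge3$, the James--Stein formula gives the conditional risk
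\[
\frac{m_\ell}n-\frac{(m_\ell-2)^2}{n}\,E\frac1{m_\ell-2+2\chi},
\]
where $\chi$ is Poisson with mean $n\|\Delta_\ell\mu\|^2/2$. By Jensen's inequality its average over $\mu$ is at most
\[
\frac2n+\frac{(m_\ell-2)a_\ell}{m_\ell-2+na_\ell}\le\frac2n+\min\Big(\frac{m_\ell}n,a_\ell\Big).
\]
Summing over $\ell$ proves (c). \qed

\subsection*{Proof of Theorem \ref{thm:main}}

Fix $n$. Choose $N\le C\log d$ so that the event $\mathcal E$ of Lemma \ref{lem:pairs} has probability greater than $1/2$. By Lemma \ref{lem:main} and Markov's inequality, each of the bounds
\[
\tr K\le64\,nR_n^*,\qquad\tr\{(I-K)\hat\Sigma\}\le64\,NR_n^*
\]
fails with probability at most $1/4$. Hence both hold at some outcome in $\mathcal E$. The conclusion of Lemma \ref{lem:pairs} is simultaneous in $H$, so it applies to $H=I-K$ at that outcome. We have found a nonrandom nonnegative smoother with
\begin{equation}\label{eq:K1}
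\tr K\le64\,nR_n^*,\qquad\tr\{(I-K)\Sigma\}\le C\log d\;R_n^* .
\end{equation}
Insert it in Proposition \ref{prop:tree} with $\Gamma=\Sigma$. The prior $\Pi_L(\Sigma)$ depends on neither $n$ nor $K$, so the theorem follows. \qed

\subsection*{Proof of Proposition \ref{prop:rcr}}

We may assume $V_e(0)=0$. Put $x_e=b_e^\T\mu$ and $s_e^2=b_e^\T\Sigma b_e$, and let $g_e(x)=V_e'(|x|)/|x|$. On $(0,\infty)$, the function $g_e$ is positive and nonincreasing, and $xg_e(x)$ is nondecreasing. Thus
\begin{equation}\label{eq:g}
\min(1,s/x)\le g_e(x)/g_e(s)\le\max(1,s/x),\qquad x,s>0 .
\end{equation}
We will twice use $\max(1,u)\le1+u^2/4$.

\emph{Step 1: the Fisher information.} Let $f_e$ be the density of $x_e$, which is even and log-concave. The density $p$ is locally Lipschitz and decays exponentially, and $V_e'$ grows at most linearly. So
\[
J=-\sum_eb_e\int V_e'(b_e^\T\mu)\,\nabla p(\mu)^\T\,d\mu .
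\]
In the $e$th term, derivatives in directions orthogonal to $b_e$ integrate to zero. Therefore $J=\sum_ej_eb_eb_e^\T$, where $j_e=-\int V_e'f_e'=\int|V_e'|\,|f_e'|\ge0$.

By (\ref{eq:g}), $|V_e'(x)|\le g_e(s_e)\{s_e+x^2/(4s_e)\}$. Also $\int|f_e'|=2f_e(0)\le\sqrt2/s_e$ by (F1), and $\int x^2|f_e'|=2E|x_e|\le2s_e$. Hence
\begin{equation}\label{eq:J}
J\preceq2\sum_eg_e(s_e)\,b_eb_e^\T .
\end{equation}

\emph{Step 2: a comparable Gaussian mixture.} Let $\eta$ be a standard exponential variable, and put
\[
\tilde g_e(x)=\tfrac78\,E\,g_e(x/\sqrt\eta),\qquad\tilde V_e(x)=\int_0^{|x|}u\,\tilde g_e(u)\,du .
\]
We have $E\min(1,\sqrt\eta)=\int_0^1e^{-u^2}du>0.746$ and $E\max(1,\sqrt\eta)=1+\int_1^\infty e^{-u^2}du<1.14$. So (\ref{eq:g}) gives
\begin{equation}\label{eq:gt}
0.65\,g_e\le\tilde g_e\le g_e .
\end{equation}
Write $g_e(x)=g_e(\infty)+\nu_e((x,\infty))$ for a positive measure $\nu_e$. Then
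\[
\tfrac87\,\tilde g_e(x)=g_e(\infty)+\int e^{-x^2/u^2}\,d\nu_e(u),
\]
which is completely monotone in $x^2$. By (F4), $e^{-\tilde V_e(x)}=\int e^{-\omega x^2/2}\,d\pi_e(\omega)$ for a probability measure $\pi_e$ on $(0,\infty)$.

Put $Q_\omega=\sum_e\omega_eb_eb_e^\T$ and $C_\omega=Q_\omega^{-1}$. Let $\tilde P$ be the joint law of $(\mu,\omega)$ proportional to
\[
e^{-\mu^\T Q_\omega\mu/2}\,d\mu\prod_ed\pi_e(\omega_e).
\]
Under $\tilde P$, the density of $\mu$ is (\ref{eq:mrf}) with $\tilde V_e$ in place of $V_e$. It has all moments, by (\ref{eq:gt}). Let $\tilde\Sigma$ be its covariance matrix, and put $\tilde s_e^2=b_e^\T\tilde\Sigma b_e$. Given $\omega$, we have $\mu\sim N(0,C_\omega)$. Given $\mu$, the $\omega_e$ are independent, and differentiating the mixture representation shows that $\tilde E(\omega_e\mid\mu)=\tilde g_e(x_e)$.

\emph{Step 3: the covariance of the mixture.} Fix $a\in\mathbb R^d$, and put $\beta_e=b_e^\T C_\omega a/b_e^\T C_\omega b_e$. Since
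\[
\partial_{\omega_e}(C_\omega b_e)=-(b_e^\T C_\omega b_e)\,C_\omega b_e ,
\]
the ratio $\beta_e$ does not depend on $\omega_e$. Now use $C_\omega=C_\omega Q_\omega C_\omega$ and $\tilde E(x_e^4\mid\omega)=3(b_e^\T C_\omega b_e)^2$ to get
\[
3\,a^\T\tilde\Sigma a=3\sum_e\tilde E\{\omega_e(b_e^\T C_\omega a)^2\}
=\sum_e\tilde E(\omega_e\beta_e^2x_e^4)=\sum_e\tilde E\{\tilde g_e(x_e)\beta_e^2x_e^4\}.
\]
On the other hand, $b_e^\T\tilde\Sigma a=\tilde E(\beta_ex_e^2)$. So the Cauchy--Schwarz inequality gives
\[
(b_e^\T\tilde\Sigma a)^2\le\tilde E\{\tilde g_e(x_e)\beta_e^2x_e^4\}\;\tilde E\{1/\tilde g_e(x_e)\}.
\]
By (\ref{eq:g}) and (\ref{eq:gt}), the last factor is at most
\[
\frac{\tilde E\max(1,|x_e|/\tilde s_e)}{0.65\,g_e(\tilde s_e)}\le\frac{1.25}{0.65\,g_e(\tilde s_e)}\le\frac2{g_e(\tilde s_e)} .
\]
Therefore $\sum_eg_e(\tilde s_e)(b_e^\T\tilde\Sigma a)^2\le6\,a^\T\tilde\Sigma a$ for every $a$. Equivalently,
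\begin{equation}\label{eq:mix}
\sum_eg_e(\tilde s_e)\,b_eb_e^\T\preceq6\,\tilde\Sigma^{-1}.
\end{equation}

\emph{Step 4: $\Sigma\preceq\tilde\Sigma$.} This step follows \citet[Theorem 2.10]{Se24}, and we include the argument. By (\ref{eq:gt}), each $V_e-\tilde V_e$ is even and nondecreasing on $(0,\infty)$. So the density of $G_0$ with respect to the $\tilde P$-law of $\mu$ is a positive mixture of indicators of symmetric convex sets $D$. It suffices to show that
\[
\tilde E\{(a^\T\mu)^21_D\}\le a^\T\tilde\Sigma a\;\tilde P(D)
\]
for each such set and each $a\ne0$.

By (F1), $\tilde P(D\mid a^\T\mu=t,\omega)$ is even and log-concave in $t$, hence nonincreasing in $|t|$. Thus
\[
\tilde E\{(a^\T\mu)^21_D\mid\omega\}\le a^\T C_\omega a\;\tilde P(D\mid\omega).
\]
The first factor on the right is nonincreasing in $\omega$, and the second is nondecreasing by (F3). The density of $\omega$ with respect to $\prod_e\pi_e$ is proportional to $(\det Q_\omega)^{-1/2}$. It is MTP$_2$, because its logarithm has mixed derivatives $\frac12(b_e^\T C_\omega b_{e'})^2\ge0$. So (F2) gives the required inequality.

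\emph{Step 5: matching the scales.} Let $\gamma=\max_e\tilde s_e/s_e$, which is at least one by Step 4. By (\ref{eq:g}), $g_e(s_e)\le\gamma\,g_e(\tilde s_e)$. The Cram\'er--Rao inequality, (\ref{eq:J}) and (\ref{eq:mix}) now give
\[
\Sigma^{-1}\preceq J\preceq12\gamma\,\tilde\Sigma^{-1}.
\]
Hence $\tilde\Sigma\preceq12\gamma\Sigma$. Evaluating at a vector $b_e$ that attains $\gamma$ yields $\gamma^2\le12\gamma$, so $\gamma\le12$. Finally, Step 4 gives $J\preceq144\,\tilde\Sigma^{-1}\preceq144\,\Sigma^{-1}$. \qed

\subsection*{Proof of Theorem \ref{thm:const}}

Gaussian MTP$_2$ densities have the stated form by Lemma \ref{lem:pairs}(a). In general, Proposition \ref{prop:rcr} and the sign condition show that $J$ is a positive definite Z-matrix. Hence $K=n(J+nI)^{-1}$ is a nonnegative smoother.

Let $\zeta$ be the gradient in $\mu$ of the logarithm of the joint density of $(\mu,\bar Y)$. Then $E\zeta\zeta^\T=J+nI$. For the posterior mean $\hat\mu$, integration by parts gives $E(\hat\mu-\mu)\zeta^\T=I$. The matrix Cauchy--Schwarz inequality yields the van Trees bound $R_n^*\ge\tr(J+nI)^{-1}$ \citep{GL95}.

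Since $I-K=J(J+nI)^{-1}$ and $\Sigma\preceq144J^{-1}$, we obtain
\begin{equation}\label{eq:K2}
\tr K\le nR_n^*,\qquad\tr\{(I-K)\Sigma\}\le144\,R_n^* .
\end{equation}
Now apply Proposition \ref{prop:tree}(a). \qed

\subsection*{Proof of Corollary \ref{cor:learn}}

Take $\mathcal E$ from Lemma \ref{lem:pairs}, and let $\hat S_n$ be the smoothing matrix of $\hat\Pi$. Let $K$ be the nonrandom matrix in (\ref{eq:K1}), or in (\ref{eq:K2}) under the assumptions of Theorem \ref{thm:const}. On $\mathcal E$, parts (b) and (a) of Proposition \ref{prop:tree} give
\[
r_n(\hat S_n,\Sigma)\le2\,r_n(\hat S_n,\hat\Sigma)\le256\Big[d^{1/L}\,\frac{\tr K}n+24\tr\{(I-K)\hat\Sigma\}\Big].
\]
The right side is always nonnegative, and $E\hat\Sigma=\Sigma$. Taking expectations proves the result. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

In (a) and (b) we use only finitely many sample sizes for each $G_0$. By continuity of (\ref{eq:lin}), we may therefore assume that all $\tau_{\ell,B}$ are positive.

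Regard the pairs $(\ell,B)$ as the nodes of a forest, with roots at level one and the groups as leaves. Let $z_v$ be the sum of the $\xi$'s from the root down to node $v$. Under the posterior for $\Pi$, the vector $z$ is Gaussian and Markov on this forest. The correlation of two nodes is the product of the edge correlations along the path between them, and is zero if there is no path.

Consider an edge with lower node $v$, and put $t=\tau_v^{-2}$. The marginal posterior precision matrix of its endpoints has off-diagonal entry $-t$, since no other path joins them. Its diagonal entries $t_1,t_2$ are nondecreasing in $n$. So the edge correlation $t/(t_1t_2)^{1/2}$ is positive and nonincreasing in $n$. Finally, $S_n$ is $n$ times the posterior covariance matrix of $\mu$ under $\Pi$. In particular, its entries are nonnegative.

\emph{(a)} Put $m=\lfloor d^{1/q}\rfloor$. Map the $d$ groups onto the $m^q$ leaves of a complete $m$-ary tree. Let $A$ contain one group from each leaf. For $0\le i\le q$, let $\mathcal Q_i$ be the partition into $m^i$ blocks induced by the nodes at depth $i$. Let $\mathcal Q_{q+1}$ consist of singletons. For an integer $M\ge2$, take $G_0=N(0,\Sigma_M)$ with
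\[
\Sigma_M=\sum_{i=0}^{q+1}M^{-2i}\sum_{B\in\mathcal Q_i}1_B1_B^\T .
\]
The variances are equal. The distribution is MTP$_2$ by (F2), as a marginal of a Gaussian tree model whose precision is a Z-matrix.

Put $n_i=M^{2i+1}$ for $0\le i\le q$. Averaging within the blocks of $\mathcal Q_i$ shows that $n_iR_{n_i}^*\le m^i+2d/M$.

Suppose that, for each $M$, some prior of depth $L$ has risk ratio less than $\varrho$ at $n_0,\ldots,n_q$. Pass to a subsequence $M\to\infty$ along which its forest is fixed and, for each $i$, the matrix $S_{n_i}$ and all edge correlations converge. Call the limiting matrix $S^{(i)}$. By (\ref{eq:lin}),
\[
\tr S_{n_i}^2+M\sum_{B\in\mathcal Q_i}\|(I-S_{n_i})1_B\|^2\le\varrho\,(m^i+2d/M).
\]
It follows that
\begin{equation}\label{eq:limit}
\tr(S^{(i)})^2\le\varrho\,m^i,\qquad S^{(i)}1_B=1_B\quad(B\in\mathcal Q_i).
\end{equation}
Thus $S^{(i)}$ is stochastic and block diagonal with respect to $\mathcal Q_i$. Being positive semidefinite, it has a positive diagonal.

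At stage $i$, delete the edges of the forest whose limiting correlation is zero. Deleted edges stay deleted at later stages. Let $v_i(j)$ be the top node of the component containing group $j$. Then $S^{(i)}_{jj'}>0$ exactly when $v_i(j)=v_i(j')$. Each nonempty fibre of $v_i$ therefore lies in one block of $\mathcal Q_i$, and its indicator is an eigenvector of $S^{(i)}$ with eigenvalue one. By (\ref{eq:limit}), there are at most $\varrho m^i$ such fibres.

Now count the pairs $(j,i)$ with $j\in A$, $0\le i<q$ and $v_{i+1}(j)=v_i(j)$. For fixed $j$, the node $v_i(j)$ can only move down, and it does so at most $L-1$ times. So there are at least $(q-L+1)m^q$ pairs.

For fixed $i$, the common node has at most $\varrho m^i$ possible values. Each value accounts for at most $m^{q-i-1}$ elements of $A$, because these lie in one block of $\mathcal Q_{i+1}$. So there are at most $q\varrho m^{q-1}$ pairs. Comparing the two counts gives $\varrho\ge(q-L+1)m/q$.

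\emph{(b)} Choose distinct angles $t_1,\ldots,t_d\in(0,\pi/2)$ with $\cos(t_i-t_j)>1-\epsilon/2$. Put $x_j=\cos t_j$ and $y_j=\sin t_j$, and take
\[
\Sigma_M=xx^\T+yy^\T+M^{-2}I,\qquad n=M .
\]
For large $M$, the distribution $N(0,\Sigma_M)$ belongs to the stated class. Projection onto the span of $x$ and $y$ gives $nR_n^*\le2+d/M$.

Suppose the risk ratio stays below $\varrho$. As in (a), a subsequential limit $S$ of the matrices $S_n$ has nonnegative entries and satisfies $Sx=x$, $Sy=y$ and $\tr S^2\le2\varrho$. Then
\[
\sum_{i,j}S_{ij}x_ix_j\Big(\frac{y_i}{x_i}-\frac{y_j}{x_j}\Big)^2=2\|y\|^2-2y^\T Sy=0 .
\]
The ratios $y_j/x_j$ are distinct, so $S$ is diagonal. Hence $S=I$ and $\varrho\ge d/2$.

\emph{(c)} Fix $n$. Let the $\mu_j$ be independent, each the sum of a random sign and an independent $N(0,n^{-2})$ variable. A product density is MTP$_2$. Every linear estimator has risk at least $d/(n+1)$. The estimator with coordinates $\mathrm{sign}(\bar Y_j)$ has risk at most $d(2n^{-2}+8e^{-n/4})$. The ratio of these bounds tends to infinity with $n$. \qed

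\end{document}
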